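# A Short Proof that Linear Classifiers Fail under Composed L-infinity and Spatial Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who composes a spatial transformation with $\ell_\infty$ noise can be much stronger than one who uses either alone. Rowe, Thérien, Czarnecki and Zhang made this precise with a theorem that limits every linear classifier to chance accuracy in a standard statistical model. Their proof identifies an optimal classifier through three lemmas and then computes its accuracy. We replace it with one chain of inequalities, which shows that the classifier does no better on the attacked input than on noise independent of the label. The proof needs no optimizer, no case analysis on the weights and no Gaussian computation. It also reveals that the theorem depends on how the spatial budget is counted. If the budget counts swaps, we obtain the whole theorem and remove its assumption $d\ge 24$. If it counts positions, including the starting one, we obtain the theorem in every stated dimension except $24$, $32$ and $40$, where we show that it is false.

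## 1 Introduction

Image classifiers can be fooled by small additive perturbations [4] and by small rotations and translations (RTs) [3]. Nothing prevents an adversary from applying both. Rowe et al. [5] studied this composition in a model with one strong feature and $d-1$ weak features of mean $\pm\eta$. Their main theorem (Theorem 4.1 of [5]) assumes $d\ge24$, $\eta\ge1/\sqrt d$, and a strong feature that matches the label with probability $p\ge1/2$. It asserts that an $\ell_\infty$ budget of $2\eta$ and an RT budget of $N=d/8$ hold every linear classifier to robust accuracy at most $1/2$.

Their proof solves the defender's optimization problem. It supposes that an optimal classifier beats chance, and shows in turn that its weights vanish outside the reachable positions, are nonzero on them, and are equal on them. It then writes the accuracy in terms of the normal distribution function and bounds the result by calculus. We show that all of these steps can be omitted. This note makes two contributions:

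- We prove the bound directly for an arbitrary weight vector, by comparing the attacked input with its own noise. The complete proof is in Appendix A and uses no earlier result.
- We determine the best linear robust accuracy when the hypothesis of that proof fails. This corrects the range of dimensions in [5] under one of the two readings of $N$ found there.

## 2 Related work

Tsipras et al. [7] introduced the data model and observed that a shift of $2\eta$ reverses the weak features. Goodfellow et al. [4] described the worst $\ell_\infty$ perturbation for a linear score, which follows the signs of the weights. Coupling the two classes is a standard way to bound robust accuracy, developed in general by Bhagoji et al. [1]. Dobriban et al. [2] found optimal linear $\ell_\infty$-robust classifiers for Gaussian mixtures. Tramèr and Boneh [6] modeled an RT as a permutation that moves the strong feature. For a variant with a Gaussian strong feature, they proved that the average of any classifier's $\ell_\infty$ and RT error rates is at least $1/2-O(1/\sqrt N)$, which does not give the exact bound $1/2$. The closest work is that of Rowe et al. [5], whose proof is the only earlier one we know of. The attack below is theirs: in their third lemma, they move the strong feature to a smallest weight and apply the sign perturbation, in order to compare two classifiers. We instead compare one classifier on two inputs, after which the attack alone proves the theorem.

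## 3 Preliminaries

Coordinates are indexed by $0,\dots,d-1$. Let $\tau_i$ exchange coordinates $0$ and $i$, so that $\tau_0$ is the identity. The RT adversary is described by the set $\mathcal R$ of positions that coordinate $0$ can occupy. The zero rotation and translation is allowed, so $0\in\mathcal R$. We write $m=|\mathcal R|$. The region reachable under the $\ell_\infty\circ\mathrm{RT}$ threat model is

$$
\mathcal A(x)=\{\tau_i x+\Delta \;:\; i\in\mathcal R,\ \|\Delta\|_\infty\le\epsilon\}.
$$

A linear classifier is a map $f(x)=\operatorname{sign}(w^Tx)$, where $\operatorname{sign}(0)$ is fixed as either $1$ or $-1$. On vectors, $\operatorname{sign}$ acts coordinatewise. The robust accuracy of $f$ is

$$
\operatorname{Acc}(f)=\Pr\big[f(x')=Y\ \text{ for all } x'\in\mathcal A(X)\big].
$$

In every attack below, the swap depends only on $w$, and the perturbation only on $w$ and $Y$. The results therefore also hold for an adversary restricted in this way, as in the proof in [5].

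## 4 On the Failure of Linear Classifiers under a Single Composite Attack

This section fixes the data model and states the results.

### 4.1 Statistical Setting

Following [5, 7], the label $Y$ is uniform on $\{-1,1\}$. Given $Y$, the features are independent, with

$$
X_0=\begin{cases}Y&\text{with probability }p,\\-Y&\text{with probability }1-p,\end{cases}
\qquad X_t\sim\mathcal N(\eta Y,1),\quad 1\le t\le d-1 .
$$

Throughout, $p\ge1/2$, $\eta>0$ and $\epsilon=2\eta$. The RT budget $N$ is a count, so $N=d/8$ requires $d$ to be a multiple of $8$. It is described in two ways in [5], and we treat both.

- **Counting swaps.** The definition of the adversary in Section 4.1 of [5] gives $X_0$ up to $N$ weak features to swap with. The full budget gives $m=N+1$.
- **Counting positions.** The translation example in that section and the proof in Appendix D of [5] include the starting position among the $N$. This gives $m=N$.

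**Theorem 4.1 (Linear classifiers do not beat chance).** *If $\eta(m+1)\ge1$, then $\operatorname{Acc}(f)\le1/2$ for every linear classifier $f$. For $\eta\ge1/\sqrt d$ and $N=d/8$, this applies to every $d$ when $N$ counts swaps, and to every $d\ge48$ when $N$ counts positions.*

The condition has a simple meaning. Once the strong feature sits on the smallest reachable weight $w_i$, it adds at most $(1-2\eta)|w_i|$ to the attacked margin. Apart from noise, each of the other $m-1$ reachable features subtracts at least $\eta|w_i|$, and no other feature helps. When $\eta(m+1)\ge1$, only the noise can make the margin positive, and the noise is independent of the label.

Among the cases stated in [5], this leaves only $d\in\{24,32,40\}$ with $N$ counting positions. No proof can cover these in full, as the next result shows. Let $\Phi$ be the standard normal distribution function.

**Proposition 4.2 (The optimum below the threshold).** *Let $m\ge2$ and $\kappa=\eta(m+1)<1$. The largest robust accuracy of a linear classifier is*

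$$
\max\left\{\frac12,\ \ p\,\Phi\!\left(\frac{1-\kappa}{\sqrt{m-1}}\right)+(1-p)\,\Phi\!\left(\frac{-1-\kappa}{\sqrt{m-1}}\right)\right\}.
$$

For $p=1$ this exceeds $1/2$, so the condition of Theorem 4.1 is the weakest that works for all $p$. In particular, take $p=1$, $\eta=1/\sqrt d$ and $m=d/8$. The classifier $\operatorname{sign}(\sum_{j\in\mathcal R}x_j)$ then gives three counterexamples:

| $d$ | $m$ | $\kappa$ | Robust accuracy (rounded) |
|---|---|---|---|
| 24 | 3 | $4/\sqrt{24}$ | 0.552 |
| 32 | 4 | $5/\sqrt{32}$ | 0.527 |
| 40 | 5 | $6/\sqrt{40}$ | 0.510 |

The disagreement with [5] comes from a sign slip in its Appendix D. In the step that solves for $\alpha_1$, the quantity $-\eta|\mathcal R|+\eta+1-2\eta$ is recopied with $-\eta$ in place of $+\eta$. This turns $m+1$ into $m+3$. With the sign restored, that calculation also requires $d\ge48$. Under either reading of $N$, Theorem 4.1 and Proposition 4.2 together decide the claim of [5] for every choice of its parameters.

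## 5 Conclusion

The failure of linear classifiers in this model follows from one pointwise comparison between the attacked input and its noise. The comparison uses little of the model. The proof of Theorem 4.1 is unchanged if the classifier has an intercept, if $X_0$ is any variable with $|X_0|\le1$, or if the Gaussian noise is replaced by any random vector independent of $Y$. It makes no claim about general nonlinear classifiers.

## References

[1] A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019. arXiv:1909.12272.

[2] E. Dobriban, H. Hassani, D. Hong and A. Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161, 2020.

[3] L. Engstrom, B. Tran, D. Tsipras, L. Schmidt and A. Mądry. Exploring the landscape of spatial robustness. ICML, 2019. arXiv:1712.02779.

[4] I. Goodfellow, J. Shlens and C. Szegedy. Explaining and harnessing adversarial examples. ICLR, 2015. arXiv:1412.6572.

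[5] L. Rowe, B. Thérien, K. Czarnecki and H. Zhang. A closer look at robustness to L-infinity and spatial perturbations and their composition. arXiv:2210.02577, 2022.

[6] F. Tramèr and D. Boneh. Adversarial training and robustness for multiple perturbations. NeurIPS, 2019. arXiv:1904.13000.

[7] D. Tsipras, S. Santurkar, L. Engstrom, A. Turner and A. Mądry. Robustness may be at odds with accuracy. ICLR, 2019. arXiv:1805.12152.

## A Proof of Theorem 4.1

**Theorem 4.1 (Restated).** *If $\eta(m+1)\ge1$, then $\operatorname{Acc}(f)\le1/2$ for every linear classifier $f$. For $\eta\ge1/\sqrt d$ and $N=d/8$, this applies to every $d$ when $N$ counts swaps, and to every $d\ge48$ when $N$ counts positions.*

*Proof.* Let $f(x)=\operatorname{sign}(w^Tx)$. Choose $i\in\mathcal R$ minimizing $|w_i|$, so that $\|w\|_1\ge m|w_i|$, and attack with

$$
X'=\tau_iX-2\eta Y\operatorname{sign}(w)\in\mathcal A(X).
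$$

Let $Z$ be the noise in $\tau_iX$, that is, $Z_i=0$ and $Z_j=(\tau_iX)_j-\eta Y$ for $j\ne i$. Then $Z$ is independent of $Y$, and

$$
\begin{aligned}
Yw^TX'-Yw^TZ
&=w_iYX_0+\eta\sum_{j\ne i}w_j-2\eta\|w\|_1\\
&\le |w_i|+\eta\big(\|w\|_1-|w_i|\big)-2\eta\|w\|_1\\
&\le\big(1-\eta(m+1)\big)|w_i|\ \le\ 0 .
\end{aligned}
\tag{1}
$$

Since $\operatorname{sign}$ is nondecreasing, $f(X')=Y$ implies $f(Z)=Y$. By independence,

$$
\operatorname{Acc}(f)\le\Pr[f(Z)=Y]=\tfrac12 .
$$

For the second assertion, it suffices that $(m+1)^2\ge d=8N$. If $m=N+1$, the difference is $(N-2)^2\ge0$. If $m=N$, it is $N(N-6)+1$, which is positive for $N\ge6$. $\qquad\blacksquare$

## B Proof of Proposition 4.2

This appendix concerns only the parameters outside Theorem 4.1 and is not used in its proof. Define

$$
h(t)=p\,\Phi\big((1-\kappa)t\big)+(1-p)\,\Phi\big(-(1+\kappa)t\big),\qquad t_0=\frac1{\sqrt{m-1}} .
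$$

**Proposition 4.2 (Restated).** *If $m\ge2$ and $\kappa=\eta(m+1)<1$, the largest robust accuracy of a linear classifier is $\max\{1/2,\,h(t_0)\}$.*

*Proof.* We first show that both values are attained. The choice $w=0$ gives a constant classifier, of robust accuracy $1/2$. If $w$ is the indicator vector of $\mathcal R$, no allowed swap changes the score. The least margin over $\mathcal A(X)$ is then

$$
Y\sum_{j\in\mathcal R}X_j-2\eta m=YX_0-\kappa+\sqrt{m-1}\,G,
$$

where $G$ is standard normal and independent of $YX_0$. Ties have probability zero, so the robust accuracy is $h(t_0)$. This already verifies the three counterexamples.

For the upper bound, take any $w$ and define $i$, $X'$ and $Z$ as in Appendix A. If $w_i=0$, then (1) still holds and $\operatorname{Acc}(f)\le1/2$. Otherwise, rescale $w$ by a positive factor so that $|w_i|=1$. Repeating (1) without bounding its first term gives

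$$
Yw^TX'\le w_iYX_0-\kappa+Yw^TZ .
$$

The variable $Yw^TZ$ is independent of $YX_0$ and has law $\mathcal N(0,s^2)$, where $s^2=\sum_{j\ne i}w_j^2\ge m-1$. The variable $w_iYX_0\in\{-1,1\}$ equals $1$ with probability $p$ or $1-p$, hence with probability at most $p$. Therefore

$$
\operatorname{Acc}(f)\le\Pr[Yw^TX'\ge0]\le h(1/s),\qquad 0<1/s\le t_0 .
$$

Finally,

$$
h'(t)=\Phi'\big((1+\kappa)t\big)\Big[p(1-\kappa)e^{2\kappa t^2}-(1-p)(1+\kappa)\Big].
$$

The bracket increases on $t\ge0$, so $h'$ can change sign only from negative to positive. The maximum of $h$ on $[0,t_0]$ is thus attained at an endpoint, and $h(0)=1/2$. $\qquad\blacksquare$
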